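# The Long-Run Cost of Finite Windows and Randomized Inputs in Risk Sensitive Control of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is added to the long-run risk sensitive cost of a hidden Markov model when the controller keeps only a window of $\Delta$ past inputs and outputs, and must use every input with probability at least $\eta$. Put $\xi=\min\{\log\Delta,\log\log(1/\eta)\}$. For every plant with $N$ states and a positive initial distribution the loss is $O(\xi^{-1/(N+1)})$. For some plants it is at least a constant times $\xi^{-1/(N-O(\log N))}$. The logarithm, the double logarithm and the leading term of the exponent are therefore all sharp.

## 1 Introduction

Frankpitt and Baras [12] extend the risk sensitive controllers of Baras and James [3] to plants that have to be estimated. Their controller works from a moving window, and its input probabilities are bounded below so that the estimator can converge. They show that on a fixed horizon the cost of this lower bound vanishes with the bound. The controller is meant to run indefinitely, however, and an exponential cost can be dominated by very rare events. This paper asks what the window and the randomization cost in the long run. The answer is that, in the worst case, a loss of $\epsilon$ requires a window that is exponential in $\epsilon^{-N(1+o(1))}$, and a value of $1/\eta$ that is doubly exponential in the same quantity. Values of that size always suffice.

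The long-run partially observed problem has been studied through its dynamic programming equation by Fleming and Hernández-Hernández [11] and by Cavazos-Cadena and Hernández-Hernández [4], under structural conditions on the plant. Kara and Yüksel [13] and Demirci *et al.* [9] bound the loss of window controllers for risk-neutral costs in terms of filter stability. The closest results on growth rates are the approximation theorems of Akian *et al.* [1] for games with positive matrices, and of Daviaud *et al.* [7], based on [5], for max-plus products chosen by one player. The difference here is that we allow output feedback, assume neither positive transitions nor filter stability, and obtain upper and lower rates that nearly match.

Several of our tools are borrowed. Hidden states that audit a computation are used by Degorre *et al.* [8], and one counter certifies many equalities in Czerwiński and Orlikowski [6]. The real-valued coding of stacks follows Siegelmann and Sontag [14], and the link between perturbed dynamics and computation in bounded space appears in Asarin and Bouajjani [2]. Erasing cycles from a play is an idea of Ehrenfeucht and Mycielski [10].

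The notation is fixed below. Section 2 states the main theorem and builds a controller, Section 3 builds the plant that gives the lower bound, Section 4 completes the upper bound, and Section 5 lists what remains open.

The plant has $N$ states, $P\ge2$ inputs and $M$ outputs. Under input $u$ the state moves from $i$ to $j$ with probability $A_{u;ij}$, and state $j$ emits output $y$ with probability $B_{jy}$. The initial distribution $\pi_0$ is positive throughout. A policy $\mu$ draws $u_t$ from a distribution $\mu_t$ that depends on the pairs $(u_{l-1},y_l)$, $1\le l\le t$. Given a running cost $\phi$ and a risk parameter $\gamma>0$, put $\psi=\phi/\gamma$ and

$$\lambda(\mu)=\limsup_{n\to\infty}\frac1n\log \mathbf E^\mu\exp\sum_{t<n}\psi(x_t,u_t),\qquad \lambda^*=\inf_\mu\lambda(\mu).$$

A policy has *window* $\Delta$ if, for $t\ge\Delta$, $\mu_t$ is a fixed function of the last $\Delta$ pairs. It has *floor* $\eta$ if $\mu_t\{u\}\ge\eta$ for all $t$ and $u$. The values $\Delta=\infty$ and $\eta=0$ impose no restriction. The loss $\mathcal L(\Delta,\eta)$ is the infimum of $\lambda(\mu)-\lambda^*$ over policies with window $\Delta$ and floor $\eta$.

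The norm $\|\cdot\|$ is the maximum norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Controller Architecture

Both restrictions act through the single quantity

$$\xi=\min\{\log\Delta,\ \log\log(1/\eta)\}.$$

**Theorem 1.** *(a) For every plant with $N$ states there is a constant $C$ such that, for all sufficiently large $\xi$,*

$$\mathcal L(\Delta,\eta)\le C\,\xi^{-1/(N+1)}.$$

*(b) For every $N\ge64$ and $\gamma>0$ there are a plant with $N$ states and two outputs, a running cost, and a constant $c>0$ such that, for all sufficiently large $\xi$,*

$$\mathcal L(\Delta,\eta)\ge c\,\xi^{-1/(N-6\log_2N-21)}.$$

In (b) one plant serves for all $\Delta$ and $\eta$. The case $\Delta=\infty$ covers every controller with floor $\eta$, including adaptive controllers with unlimited memory.

For (a) we add a constant to the cost so that $0\le\psi\le\bar\psi$, and define

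$$J_n=\min_\mu\sum_x\mathbf E^\mu_x\exp\sum_{t<n}\psi(x_t,u_t),$$

where $x$ is the initial state. A randomized policy is a mixture of deterministic ones, so a deterministic policy $\alpha_n$ attains the minimum. Restarting the controller shows that $J_{n+m}\le J_nJ_m$ and that $\lambda^*\le n^{-1}\log J_n$. Every policy has $n$-step exponential cost at least $J_n\min_x\pi_0(x)$. Hence

$$\lambda^*=\lim_n n^{-1}\log J_n\ge0 .$$

A window controller has no clock with which to restart $\alpha_n$, but it can write one into its inputs. Name two inputs $0$ and $1$, and call $n+1$ consecutive ones a *marker*. Let $a$ be the number of inputs applied since the end of the latest marker, with $a=\infty$ if there is none. The *nominal* input is chosen as follows.

- If $a\ge n(n+1)$, it is $1$.
- If $a<n(n+1)$ and $n+1$ divides $a$, it is $0$.
- If $a<n(n+1)$ and $a$ leaves remainder $i\ne0$ on division by $n+1$, it is the $i$th input of $\alpha_n$, evaluated on the last $i-1$ outputs.

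This rule needs a window of length $(n+1)^2$. At each step the controller replaces the nominal input, with probability $P\eta$, by a uniformly chosen one.

**Theorem 2.** *Let $T=n(n+1)^2$. If $\Delta\ge(n+1)^2$ and $\eta\le e^{-\bar\psi T}/(PT)$, then*

$$\mathcal L(\Delta,\eta)\le\frac{\log J_n}{n}-\lambda^*+\frac{3\bar\psi+1}{n}.$$

*Proof.* Run the nominal rule for $T$ steps from any history and any state. Within $(n+1)^2$ steps it reaches $a=0$. From then on it works in cycles. A cycle consists of $n$ executions of $\alpha_n$, each preceded by a zero, followed by at most $n+1$ ones. At most $n+1$ cycles begin in the interval, so the number of steps outside complete executions is at most

$$(n+1)^2+(n+1)(2n+1)+n\le 3T/n .$$

There are at most $T/n$ complete executions. Each starts at a stopping time and has conditional exponential cost at most $J_n$, and $J_n\ge1$. The exponential cost of the interval is therefore at most $e^{3\bar\psi T/n}J_n^{T/n}$.

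Paths with a replaced input add at most $P\eta Te^{\bar\psi T}\le1$, so they at most doubles this bound. Conditioning on successive intervals of length $T$ gives the result. ∎

For large finite $\xi$ the hypotheses hold for some $n$ with $\log n\ge\xi/4$. Part (a) thus reduces to a rate of convergence for $n^{-1}\log J_n$, which is Theorem 3 below.

## 3 Plant Architecture

This section proves Theorem 1(b). The plant forces the controller to report the steps of a long computation, with each report several times longer than the one before. The controller can stop cheaply only after the computation has run for a very long time.

**The computation.** Fix $k\ge2$ and put $b=k+1$. A machine has stacks $0,\dots,k$ over the digits $0,\dots,k-1$, all initially empty. A *sweep* starts with carry $1$ and has two phases for each $i=1,\dots,k$. The first moves stack $i$ onto stack $0$, one digit per step, adding and updating the carry in base $k$. The second moves the digits back unchanged. A phase ends with a step that finds its source stack empty. If the carry is still $1$ at the last step of a sweep, that step pushes a zero onto each of the stacks $1,\dots,k$. The machine has $4k$ control states.

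A sweep has *level* $S$ if stacks $1,\dots,k$ start it with $S$ digits each. It then takes $2k(S+1)$ steps and adds one to a number with $kS$ digits. There are $k^{kS}$ sweeps of level $S$, and the first starts with all digits zero. Let $S_j$ be the level of step $j$, and put

$$\delta_j=\frac{b^{-S_j}}{200\,b^5(S_j+1)}.$$

This sequence is nonincreasing. Since $j\ge k^{k(S_j-1)}$ and $k^{k/(k-1)}>b$,

$$\delta_j\ge c\,j^{-1/(k-1)}. \tag{1}$$

We code a stack by a number $z$. The empty stack has code $1$, and pushing $d$ maps $z$ to $z/b+d(b+1)/b^2$. A stack of height $h$ has code in $[b^{-h},1]$, and the code is $b^{-h}$ if all its digits are zero. The top symbol is determined by which of the sets

$$I_d=d(b+1)/b^2+[0,1/b],\qquad I_{\rm empty}=\{1\}$$

contains the code. These sets are at least $b^{-2}$ apart.

An *instruction* $\iota$ is a control state together with the symbol read from the source. It acts on the code of stack $r$ by an affine map $f_r$, which is a push, the inverse of a push, or the identity. When the source is found empty we instead take its map to be the constant $1$, and call this a *reset*. Only the maps of the source and target stacks have constant terms. On vectors $\nu=(\nu_*,\nu_0,\dots,\nu_k)$ the formulas

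$$(L_\iota\nu)_*=b^2\nu_*,\qquad (L_\iota\nu)_r=b^2\nu_*f_r(\nu_r/\nu_*)$$

define a linear map with integer coefficients.

**The inputs.** The inputs are the edges of a directed graph. Its vertices are the control states and the pairs $(\iota,r)$ with $r\in\{*,0,\dots,k\}$, fewer than $4b^3$ in all. For each $\iota$ it has

- an *opening* edge from the control state of $\iota$ to $(\iota,*)$;
- a loop at each $(\iota,r)$, and edges that join these vertices in the order $*,0,\dots,k$;
- a *closing* edge and an *exit* edge, both from $(\iota,k)$ to the control state that follows $\iota$.

A path from the initial control state splits into *stages*. Stage $j$ names an instruction $\iota_j$, and contains a run of $\nu^j_r$ loops at each vertex $(\iota_j,r)$. Put $p^1=(1,\dots,1)$ and $p^{j+1}=L_{\iota_j}\nu^j$. Let $a$ be the source stack of $\iota_j$, and $I$ the set for the symbol that it reads. The *tests* of stage $j$ are the numbers

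$$\nu^j_r-p^j_r\ \ (\text{each } r),\qquad \sum_r(p^j_r-\nu^j_r),\qquad \nu^j_a-\nu^j_*\max I,\qquad \nu^j_*\min I-\nu^j_a . \tag{2}$$

If the stage ends with the exit edge, $\nu^j_1$ is a further test.

**The states.** We give nonnegative weights $W_u(x,x')$ with positive row sums. The plant is obtained by taking $e^{\psi(x,u)}$ to be the row sum and $A_u$ the normalized matrix. For given inputs, a state path then contributes the product of its weights to the exponential cost. Let $\omega=1/(3k+18)$, and let $\beta\ge2$ be a large constant.

There are three special states, *home*, *idle* and *sink*. The output is $1$ at home and $0$ elsewhere. The sink is absorbing, with weight $1$. Home ignores its input and leads to idle with weight $1$, and also to the states specified below. Idle leads to itself, with weight $\omega$ on opening edges and weight $1$ otherwise. An exit edge overrides the rules for all states other than home: it sends each of them to the sink with weight $1$, unless that state is due to go home.

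After the ignored input, the inputs are supposed to form a path from the initial control state. An input that fails to continue this path is a *syntax error*. Give the vertices binary names, and create two *monitor* states for each bit position, one for each value. Home leads with weight $e^\beta$ to the monitors that agree with the initial control state. A monitor that disagrees with the tail of the input goes home. One that agrees takes the value of its bit at the head of the input. Both moves have weight $e^\beta$.

Each test is carried by a path that branches off from idle, with the weight of idle's own transition. The path gains a factor $e^{\beta g}$ for each loop whose run has coefficient $g$ in the test. It waits with weight $1$ on edges that do not concern it, and finally goes home with weight $1$. The states are shared as follows.

- The test $\nu^{j+1}_r-p^{j+1}_r$ branches off in stage $j$. It does so at the opening edge if $r$ is the source or the target, and just before run $r$ otherwise. It collects $-p_r^{j+1}$ in one of three states, reserved for the source, the target and the remaining indices. At the end of run $r$ it moves to a holding state $h_r$. It goes home at the end of run $r$ of stage $j+1$.
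- The sum in (2) uses two states, one in each of the stages that it involves.
- The other three tests use one state each, from the opening edge to the end of the stage. The path for $\nu_1^j$ is started in every stage, and a closing edge sends it to the sink.

The tests that involve $p^1$ are started directly from home, with weight $\omega e^{\beta g}$, where $g$ is their constant term. Every transition is determined by the current state and input. The number of states is at most

$$(k+10)+3+2\lceil\log_2 4b^3\rceil\le k+19+6\log_2(k+1). \tag{3}$$

For an input sequence applied from home, let $r_t$ be the total weight of the paths that first return home at time $t$. The construction has two properties. A first syntax error at the $t$th input gives $r_t\ge e^{\beta t}$. In the absence of syntax errors the returning paths correspond to the tests, and a test of stage $j$ with value $D$ has weight between

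$$\omega^je^{\beta D}\quad\text{and}\quad\omega^{\max(1,j-1)}e^{\beta D}. \tag{4}$$

**Lemma 1.** $\lambda^*\le0$.

*Proof.* Fix $S$, and let $j$ be the first step of level $S$. After each observed visit to home, apply one ignored input and then stages $1,\dots,j$, with the machine's true instructions and $\nu^i=p^i$. End stage $j$ with the exit edge. At all other times apply exit edges. The initial state then reaches home or the sink within two steps.

The vector $\nu^i$ is $b^{2(i-1)}$ times the vector $(1,z_0,\dots,z_k)$ of true codes. So all tests are nonpositive except $\nu_1^j=b^{-S}\nu_*^j$. A stage has at most $k+6$ tests, and (4) gives $\sum_tr_te^{-\rho t}\le1$ for $\rho=\beta b^{-S}$. By induction on $n$, the paths of length $n$ from home to home have total weight at most $e^{\rho n}$. The weight of the paths that have not returned after $t$ steps is bounded in $t$. Thus $\lambda^*\le\beta b^{-S}$ for every $S$. ∎

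Say that stage $j$ *passes* if it is completed without syntax error, none of its tests exceeds $\delta_jp^j_*$, and it ends with the closing edge. In the next two lemmas the constants depend only on $k$.

**Lemma 2.** *Suppose that stages $1,\dots,j-1$ pass. Then $p_*^j\ge4^{j-1}$, $\|p^j\|\le2p^j_*$, and stage $j$ begins by time $Cp^j_*$. If stage $j$ is completed and none of its tests exceeds $\delta_jp_*^j$, then it passes, and $|\nu^j_*-p^j_*|\le p^j_*/10$.*

*Proof.* We use induction on $j$. Under the last hypothesis we show also that $\iota_j$ is the true instruction, and that

$$|\nu_r^j/\nu^j_*-z_r|\le b^{-h-2}/4, \tag{5}$$

where $z_r$ and $h$ are the true code and height of stack $r$ before step $j$.

The first two kinds of test in (2) give $\|\nu^j-p^j\|\le(k+2)\delta_jp_*^j\le p^j_*/10$. Hence

$$|\nu^j_r/\nu^j_*-p^j_r/p^j_*|\le6(k+2)\delta_j .$$

So the ratios follow the machine's affine recursion with errors of this size.

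Write $S=S_j$. A reset erases earlier errors, and every stack is reset in every sweep. At most $4k(S+1)$ errors therefore survive, and each comes from a stage $i$ with $\delta_i\le2b\delta_j$. An error made at height $h'\le S$ has since been multiplied by $b^{h'-h}$. The total is at most

$$48k(k+2)\,b\,(S+1)\,\delta_j\,b^{S-h}\le b^{-h-2}/4,$$

which proves (5).

The last two tests in (2) place $\nu^j_a/\nu^j_*$ within $2\delta_j\le b^{-2}/4$ of $I$. The true code is then within $b^{-2}/2$ of $I$, so $\iota_j$ is the true instruction. Also, (5) gives $\nu^j_1\ge b^{-S}p^j_*/4>\delta_jp^j_*$, so the stage does not end with the exit edge.

Finally, $p_*^{j+1}=b^2\nu_*^j\ge4p^j_*$. The maps $f_r$ have slope at most $b$, so (5) gives $\|p^{j+1}\|\le2p_*^{j+1}$. Stage $j$ has length at most $Cp_*^j$, and summing a geometric series bounds the elapsed time. ∎

**Lemma 3.** *If $\beta$ is large enough, and stage $j$ is the first that does not pass, then either the inputs stay in one loop of that stage forever, or $r_t\ge2e^{\delta_jt}$ for some $t$.*

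*Proof.* The case of a syntax error is immediate. If the stage is completed, Lemma 2 shows that its largest test has a value $D>\delta_jp^j_*$. Every run has length at most $2p_*^j+D$, so the stage ends by time $CD/\delta_j$. The path of the largest test has returned by then, with weight at least $\omega^je^{\beta D}$. By (1), $D>\delta_j4^{j-1}\ge cj$. A large $\beta$, independent of $j$, therefore gives $\omega^je^{\beta D}\ge2e^{CD}$. ∎

*Proof of Theorem 1(b).* Take $k=\lfloor N-19-6\log_2N\rfloor$. By (3) we can add sinks to obtain exactly $N$ states. Fix a policy $\mu$ with window $\Delta$ and floor $\eta$, and condition on the event that $x_0$ is home.

After a history of positive probability that ends at home, consider the random input sequence that $\mu$ produces when all further outputs are $0$. Suppose that, for some such history, the first alternative of Lemma 3 has positive probability. A holding state then gains a factor $e^\beta$ at every later step, and $\lambda(\mu)\ge\beta$. We may therefore exclude this alternative.

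We claim that there is $j\le C\xi$ such that, after every such history,

$$\mathbf E\sum_tr_te^{-\delta_jt}\ge1. \tag{6}$$

By Lemma 3 the sum is at least $2$ unless stages $1,\dots,j$ all pass.

If $\xi=\log\Delta$, take the least $j$ with $4^{j-1}\ge8\Delta$. Condition on the inputs up to the opening edge of stage $j$, with the earlier stages passing, and put $p=p_*^j$. Once the first run has lasted $\Delta$ steps, the window no longer changes during that run. So the probability that $\nu_*^j=m$ is nonincreasing for $m\ge\Delta$. Passing requires $\nu^j_*\in[0.9p,1.1p]$. Shifting this interval down by an even integer in $[p/4,p/2]$ gives a disjoint interval with at least the same probability. The stage thus passes with probability at most $1/2$, and (6) follows.

If $\xi=\log\log(1/\eta)$, take the least $j$ with $4^{j-1}\ge2\log(1/\eta)$. When stages $1,\dots,j$ all pass, at least $\log(1/\eta)$ steps have elapsed. The next input is a syntax error with probability at least $\eta$, and then $r_te^{-\delta_jt}\ge e^{t}\ge1/\eta$. Again (6) follows.

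Let $0=\tau_0<\tau_1<\cdots$ be the times of the visits to home. By (6) and induction,

$$\mathbf E\Big[1_{\{\tau_m<\infty\}}\exp\sum_{t<\tau_m}\big(\psi(x_t,u_t)-\delta_j\big)\Big]\ge1$$

for every $m$. Summing over $m$ shows that $\sum_ne^{-\delta_jn}\,\mathbf E\exp\sum_{t<n}\psi(x_t,u_t)$ diverges. Hence $\lambda(\mu)\ge\delta_j\ge c\,\xi^{-1/(k-1)}$. Lemma 1 and the inequality $k-1\ge N-6\log_2N-21$ complete the proof. ∎

**Remark.** The convergence theorem in [12] assumes primitive transition matrices. The same lower bound holds for a plant with $2N-1$ states in which every $A_u$ is primitive.

Attach a parity bit to each input and to each state other than home, and let home lead to parity $0$. If state and input agree in parity, make the old transition and flip the bit. Otherwise go to every state with weight $1/(4N)$. Then $A_u^4$ is positive.

In Lemma 1 let the controller alternate parities, starting from $0$ after each ignored input. Weight of the wrong parity decays geometrically before the first observed visit to home, and is absent afterwards. A first wrong parity at the $t$th input, where $t\ge2$, gives $r_t\ge e^{\beta(t-1)}/(4N)$, so for large $\beta$ it can be treated as a syntax error. During a run the window has period two, and the shift used above was even.

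## 4 Convergence of Costs

The following theorem, with Theorem 2, proves Theorem 1(a).

**Theorem 3.** *For every plant with $N$ states there is a constant $C$ such that, for $n\ge2$,*

$$n^{-1}\log J_n-\lambda^*\le C(\log n)^{-1/(N+1)}.$$

The proof has two parts. The first shows that a long max-plus product can be shortened, as it is read, into a scale model of itself. The second uses this to turn an adversary for a short control problem into an adversary for a long one.

A *letter* is a matrix $a$ indexed by $\{0,\dots,N\}$, with entries in $[-1,1]\cup\{-\infty\}$. We require $a_{i0}=-1$ for all $i$, and $a_{0j}=-\infty$ for $j\ne0$. It acts on $\mathbb R^{N+1}$ by $(T_ax)_i=\max_j(a_{ij}+x_j)$. For a word $w$ of length $|w|$, the map $T_w$ applies the letters in order. It is nonexpansive, and $(T_wx)_0=x_0-|w|$. For $K\ge1$ put

$$e_K(x;w,s)=\|T_w(Kx)-KT_sx\| .$$

This quantity is $2K$-Lipschitz in $x$, and

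$$e_K(x;ww',ss')\le e_K(x;w,s)+e_K(T_sx;w',s'),\qquad \big||w|-K|s|\big|\le e_K(x;w,s). \tag{7}$$

An *editor* reads letters one at a time and maintains a word, its *transcript*, which is initially empty. It appends each letter that it reads, and may then delete any suffix. It may also halt, even before reading anything.

**Theorem 4.** *For $0<\epsilon\le1$ there is $R$, with $1\le R\le\exp(C_N\epsilon^{-(N+1)})$, that has the following property. For every $K\ge1$ and every $x$ there is an editor that never halts, and whose transcript $s$ after reading any word $w$ satisfies*

$$e_K(x;w,s)\le\epsilon|w|+KR. \tag{8}$$

We first allow the editor to halt near an exceptional set, and then shrink that set. Say that $(Z,\epsilon,R)$ is *attainable* if for every $K\ge1$ and $x$ some editor satisfies (8) up to and including the time when it halts, and halts only if $\operatorname{dist}(T_sx,Z)\le R$.

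A *face* is the set of all vectors whose coordinates have a given weak ordering. Its *rank* is the number of distinct coordinate values.

**Lemma 4.** *Let $F$ be a face. Let $Z$ be the union of all faces of smaller rank and possibly some other faces of the same rank. If $(Z\cup F,\epsilon,R)$ is attainable, with $\epsilon\le1/32$ and $R\ge1$, then so is $(Z,32\epsilon,R')$ for some $R'\le R\exp(C_N\epsilon^{-(N+1)})$.*

*Proof.* The sets $Z$ and $Z\cup F$ are closed. Call the editors in the hypothesis *old* editors. Put

$$\ell=\lceil2R/\epsilon\rceil,\qquad \Lambda=\lceil16(N+1)^{N+1}(4/\epsilon)^N\rceil,$$

$$\ell_*=2^{\Lambda+\lceil\Lambda/\epsilon\rceil+1}\ell,\qquad H=4(N+2)\ell_*/\epsilon^2 .$$

We build an editor for one *round* of $\lfloor KH\rfloor$ letters. Its error $e_K$ never exceeds $16\epsilon KH$, and it halts only within $13H$ of $Z$. A complete round has at least $KH/2$ letters. Concatenating rounds by (7) then proves the lemma with $R'=13H$.

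The round begins by running an old editor for $x$ and $K$. Suppose that it halts, with transcript $s_0$, and put $x'=T_{s_0}x$. If $\operatorname{dist}(x',Z)\le10H$, we halt. Otherwise choose $z\in F$ within $R$ of $x'$, so that $\operatorname{dist}(z,Z)>9H$. Since $3R\le\epsilon H$, it suffices to keep $e_K(z;\cdot,\cdot)\le14\epsilon KH$ on the rest of the round.

*Step 1: the dynamics near $z$.* Distinct coordinate values of $z$ differ by more than $18H$, because merging two adjacent values gives a point of $Z$.

Let $w_{ij}$ be the entries of the max-plus matrix of $T_w$. The finite ones have absolute value at most $|w|$. Define

$$\Pi(w)_i=\max\{z_j:w_{ij}>-\infty\},\qquad (T^z_wy)_i=\max\{w_{ij}+y_j:z_j=\Pi(w)_i\},$$

and $d(w)=T^z_w0$. Then $\|d(w)\|\le|w|$ and $d(w)_0=-|w|$. If $|w|+\|y\|\le9\kappa H$, indices with $z_j<\Pi(w)_i$ cannot attain the maximum, so

$$T_w(\kappa z+y)=\kappa\Pi(w)+T^z_wy. \tag{9}$$

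Write $w\sim s$ if $\Pi(w)=\Pi(s)$. For $|w|\le2\kappa H$ and $|s|\le2H$ it follows that

$$e_\kappa(z;w,s)=\|d(w)-\kappa d(s)\|\ \text{ if }w\sim s,\qquad e_\kappa(z;w,s)>\kappa H\ \text{ otherwise}. \tag{10}$$

Call $w$ a *cycle* if $\Pi(w)=z$. Let $V$ be the space of vectors that are constant on the level sets of $z$. For $h\in V$ define $(Q_wh)_i=h_j$, where $z_j=\Pi(w)_i$. The map $Q_w$ is linear, has norm at most one, depends only on $\Pi(w)$, and is the identity for a cycle.

If $w$ is a cycle, (9) with large $\kappa$ gives $ww'\sim w'$ and $d(ww')=T^z_{w'}d(w)$. The map $T^z_{w'}$ is nonexpansive, and $T^z_{w'}h=d(w')+Q_{w'}h$. Therefore

$$\|d(ww')-d(w')-Q_{w'}h\|\le\|d(w)-h\|\qquad(h\in V). \tag{11}$$

*Step 2: excursions.* The rest of the round is divided into *excursions*, each computed as if it started from $z$. An excursion has its own input $w$, its own transcript $s$, a ratio $\kappa\in[1,K]$, and a list of records. It copies its first $\ell$ letters, with $\kappa=1$. At each checkpoint $t=|w|=\ell,2\ell,4\ell,\dots$ it does the following.

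1. Replace $\kappa$ by $\min\{K,(1+\epsilon)\kappa\}$.
2. Form the record $(s,\tau)$, where $\tau=t/\kappa$. Its *label* consists of $\Pi(s)$ and the cube of a fixed grid of side $\epsilon$ that contains $d(s)/\tau$. If a listed record $(s',\tau')$ has the same label and $t/\tau'\le K$, cut the transcript back to $s'$, set $\kappa=t/\tau'$, and discard all later records. Otherwise add the new record to the list.
3. Run an old editor for the point $T_sz$ and the ratio $\kappa$ on the next $t$ letters, with its transcript placed after $s$. If it halts, the excursion ends.

From one listed record to the next, $\tau$ increases by a factor between $2/(1+\epsilon)$ and $2$. So $\kappa$ never decreases, and always $\tau\ge\ell/2$. In particular $\kappa R\le\epsilon t$ in operation 3. We claim that throughout the excursion

$$w\sim s,\qquad\|d(w)-\kappa d(s)\|\le9\epsilon|w|,\qquad |w|\le\kappa\ell_*\ \text{ whenever }\kappa<K. \tag{12}$$

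The three assertions are proved together by induction on time. They are clear while letters are being copied.

Consider the first two. The third assertion and the length of the round give $|w|\le\kappa H$. Suppose that operation 3 starts with error at most $8\epsilon t$. After $t'\le t$ more letters, (7) and (8) give

$$e_\kappa(z;w,s)\le9\epsilon t+\epsilon t' .$$

Then $|s|\le2H$ by (7), and (10) gives both assertions. At the next checkpoint the error is at most $5\epsilon|w|$. Operation 1 adds at most $\epsilon\kappa|s|\le2\epsilon|w|$. Operation 2 preserves $\Pi(s)$ and adds at most $\epsilon|w|$. So operation 3 again starts with error at most $8\epsilon|w|$.

The third assertion uses these bounds only at the checkpoints already reached. There $d(s)/\tau$ is within $7\epsilon$ of $\{-1\}\times[-1,1]^N$, so at most $\Lambda$ labels occur. Until a cut is refused because $t/\tau'>K$, the listed labels are distinct. Each new record then has $\tau\le2^\Lambda\tau_0$, where $\tau_0\le\ell$ belongs to the first record. At the first refusal,

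$$\kappa=t/\tau>K\tau'/\tau\ge2^{-\Lambda}K .$$

Operation 1 brings $\kappa$ to $K$ within $\lceil\Lambda/\epsilon\rceil$ further checkpoints, and $\tau$ at most doubles at each. Between checkpoints $|w|/\kappa\le2\tau$. This proves (12).

*Step 3: the end of an excursion.* When the old editor halts, we halt as well if $\operatorname{dist}(T_sz,Z)\le10H$. Otherwise some $y\in F$ is within $R$ of $T_sz$, and $\operatorname{dist}(y,Z)>9H$.

The distinct values of $y$ are more than $18H$ apart, and $\|\Pi(s)-y\|\le3H$. So $\Pi(s)$ respects every strict inequality between coordinates of $z$. Its coordinates are all values of $z$, which forces $\Pi(s)=z$. Thus $s$ and $w$ are cycles, and $h=y-z\in V$ satisfies

$$\|d(s)-h\|\le R,\qquad\|d(w)-\kappa h\|\le10\epsilon|w|. \tag{13}$$

We now either keep $s$, setting $\chi=1$, or delete all of it, setting $\chi=0$. Then a new excursion begins. Number the completed excursions by $i$, and put $q_i=\kappa_i/K$ and $g_i=(h_i,R)\in\mathbb R^{N+2}$. Each $\chi_i$ is chosen to minimize the Euclidean norm of the running sum

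$$D=\sum_i(\chi_i-q_i)g_i .$$

Comparison with a random choice of mean $q_i$ shows that $\|D\|_2^2$ increases by at most $q_i(1-q_i)\|g_i\|_2^2$. This is zero if $\kappa_i=K$. Otherwise $\|g_i\|\le2|w_i|/\kappa_i\le2\ell_*$, and the increase is at most $4(N+2)\ell_*|w_i|/K$. Summing over the round gives $\|D\|_2\le\epsilon H$.

*Step 4: the error of the round.* Let $W$ be the concatenation of the inputs of the completed excursions, and $S$ the concatenation of the transcripts that were kept. Both are cycles. Put $a=\sum\kappa_ih_i$ and $a'=\sum\chi_ih_i$. From (11), (13) and the bound on $D$,

$$\|d(W)-a\|\le10\epsilon|W|,\qquad\|a-Ka'\|\le\epsilon KH,$$

$$\|d(S)-a'\|\le\sum\chi_iR\le\sum q_iR+\epsilon H\le2\epsilon H .$$

For the current excursion, (12) bounds $\|d(w)-Kd(s)\|$ by $9\epsilon|w|$ if $\kappa=K$, and by $3K\ell_*\le\epsilon KH$ otherwise. Since $Q_w=Q_s$, another use of (11) gives

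$$\|d(Ww)-Kd(Ss)\|\le14\epsilon KH .$$

Coordinate $0$ shows that $|Ss|\le2H$. As $Ww\sim Ss$, (10) gives the required bound on $e_K(z;Ww,Ss)$.

Finally, $\|T_{Ss}x'-T_sz\|\le R+|S|\le3H$. So a halt in Step 3 occurs within $13H$ of $Z$. ∎

*Proof of Theorem 4.* There are $f\le(N+1)^{N+1}$ faces. The triple $(\mathbb R^{N+1},32^{-f}\epsilon,1)$ is attained by halting at once. Remove the faces one at a time by Lemma 4, in order of decreasing rank. At the end $Z$ is empty, so the editor never halts. ∎

*Proof of Theorem 3.* Again let $0\le\psi\le\bar\psi$. Put $G(u,y)_{ij}=e^{\psi(j,u)}A_{u;ji}B_{iy}$. Up to a constant factor, these are the matrices of the information state recursion in [12]. For a deterministic policy $\alpha$ and an output word $y$, let $G_{\alpha,y}$ be the corresponding product. Then $J_n=\min_\alpha\sum_y\mathbf 1^\top G_{\alpha,y}\mathbf 1$, where $y$ has length $n$.

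Fix $m$ and consider a finite game of perfect information. At each move the minimizer chooses a deterministic $m$-step policy $\alpha$ and a function $q$ on output words of length $m$. The values of $q$ are positive integer multiples of $1/(2M^m)$, with sum at most one. The maximizer then chooses a word $y$. The move produces the letter with entries

$$a_{ij}=\frac1{\Gamma m}\log\frac{(G_{\alpha,y})_{ij}}{q(y)},\qquad1\le i,j\le N .$$

Here $\Gamma$ depends only on the plant, and is large enough that finite entries lie in $[-1,1]$. The payoff of a play $w$ is $\max_i(T_w0)_i$. Let $v_n$ be the value of the game with $n$ moves.

An optimal strategy of the minimizer defines an $mn$-step policy. For each output word, the cost is a sum over at most $N^{n+1}$ sequences of states at the block boundaries. Each term is at most $e^{\Gamma mv_n}$ times the product of the chosen values of $q$. These products sum to at most one over all output words, so

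$$\log J_{mn}\le(n+1)\log N+\Gamma mv_n. \tag{14}$$

In the other direction, fix $r$ and take an optimal policy $\alpha$ for horizon $mr$. The numbers $\mathbf 1^\top G_{\alpha,y}\mathbf 1/J_{mr}$ form a probability distribution. Let $\tilde q$ be its conditional distribution for the next block, chosen arbitrarily after null events. The minimizer can follow $\alpha$ and use

$$q=\frac{\lfloor M^m\tilde q\rfloor+1}{2M^m}\ge\frac{\tilde q}2,$$

restarting every $r$ moves. A full period spent in the indices $1,\dots,N$ adds at most $\log(2^rJ_{mr})/(\Gamma m)$ to the weight of a path. A path visits index $0$ only in an initial stretch, where its weights are negative, and incomplete periods add at most $2r$. Letting first $n$ and then $r$ tend to infinity gives

$$\limsup_n\Gamma mv_n/n\le m\lambda^*+\log2. \tag{15}$$

Now take $\epsilon$ and $R$ from Theorem 4. Put $n=\lceil R/\epsilon\rceil$ and $E=\lceil\epsilon n+R\rceil\le3\epsilon n$. Fix an optimal strategy $\sigma$ of the maximizer for $n+E$ moves, extended arbitrarily to longer plays.

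In a game with $n'\ge n$ moves, let the maximizer run the editor with $x=0$ and $K=n'/n$. He answers each move as $\sigma$ would if the history were the current transcript. The editor deletes only suffixes, so the transcript is always a play consistent with $\sigma$.

At the end, (7) and (8) give $\big||s|-n\big|\le E$ and $\|T_w0-KT_s0\|\le KE$. The transcript extends to a full play of $\sigma$ in at most $2E$ moves, and each move raises the payoff by at most one. Hence

$$v_{n'}\ge K(v_{n+E}-3E).$$

Let $n'\to\infty$, and combine this with (14), (15) and $\lambda^*\ge0$. For the horizon $n_\epsilon=m(n+E)$ we obtain

$$\frac{\log J_{n_\epsilon}}{n_\epsilon}\le\lambda^*+\frac{\log(2N^2)}m+9\Gamma\epsilon .$$

With $m=\lceil1/\epsilon\rceil$ the excess over $\lambda^*$ is at most $C\epsilon$, and $n_\epsilon\le\exp(C\epsilon^{-(N+1)})$. By submultiplicativity the excess is at most $C\epsilon$, with a larger constant, at every horizon beyond $n_\epsilon/\epsilon$. Solving for $\epsilon$ in terms of the horizon proves the theorem. ∎

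## 5 Conclusions and Future Work

Randomized window controllers approach the optimal long-run risk sensitive cost for every finite plant with a positive initial distribution. In the worst case the loss decays like a power $(1+o(1))/N$ of $1/\log\Delta$ and of $1/\log\log(1/\eta)$. By Theorem 2, the plant of Section 3 also shows that the exponent in Theorem 3 is asymptotically sharp.

The lower bound applies to the receding horizon rule of [12], but the upper bound uses a different rule in the same class. We do not know when the receding horizon rule attains it. We also leave open the gap of order $\log N$ between the denominators of the two exponents, and the worst-case rate when every entry of $B$ is positive.

## References

[1] M. Akian, S. Gaubert, L. Marchesini, and I. Morris. Continuity and approximability of competitive spectral radii. arXiv:2505.22468, 2025.

[2] E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. In *Logic in Computer Science*, 2001.

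[3] J. S. Baras and M. R. James. Robust and risk-sensitive output feedback control for finite state machines and hidden Markov models. *Journal of Mathematical Systems, Estimation, and Control*, 7(3):371–374, 1997.

[4] R. Cavazos-Cadena and D. Hernández-Hernández. Successive approximations in partially observable controlled Markov chains with risk-sensitive average criterion. *Stochastics*, 77, 2005.

[5] T. Colcombet and L. Daviaud. Approximate comparison of distance automata. In *Symposium on Theoretical Aspects of Computer Science*, 2013.

[6] W. Czerwiński and Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. In *Foundations of Computer Science*, 2021.

[7] L. Daviaud, P. Guillon, and G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. arXiv:1612.02647, 2016.

[8] A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin, and S. Toruńczyk. Energy and mean-payoff games with imperfect information. In *Computer Science Logic*, 2010.

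[9] Y. E. Demirci, A. D. Kara, and S. Yüksel. Refined bounds on near optimality finite window policies in POMDPs and their reinforcement learning. arXiv:2409.04351, 2024.

[10] A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory*, 8:109–113, 1979.

[11] W. H. Fleming and D. Hernández-Hernández. Risk-sensitive control of finite state machines on an infinite horizon II. *SIAM Journal on Control and Optimization*, 37, 1999.

[12] B. Frankpitt and J. S. Baras. Estimation of hidden Markov models for partially observed risk sensitive control problems. Institute for Systems Research, University of Maryland, 1997. See also *Kybernetika*, 34(6):739–746, 1998.

[13] A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *Journal of Machine Learning Research*, 23, 2022.

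[14] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50:132–150, 1995.
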